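# Convergence Thresholds and Divergence of the Relaxed and Random Cauchy Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random Cauchy method of Raydan and Svaiter multiplies the exact steepest descent steplength by independent factors, uniform on $[0,2]$. We study which intervals $[0,\Theta]$ can be used. On every strictly convex quadratic, and from every nonoptimal starting point, the method converges almost surely if and only if $\Theta<4.5911\ldots$, and in mean square if and only if $\Theta<3$. Beyond quadratics, even $[0,2]$ is too long. For every $\Theta>1$ we give a strongly convex function of two variables, with Lipschitz gradient, on which the method diverges almost surely from every nonoptimal starting point. For such functions with condition number at most $\kappa$, the admissible over-relaxation has exact order $\kappa^{-1/2}$ for deterministic factors, and exact order $\kappa^{-1/3}$ for mean square convergence of the random method.

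**Key Words:** Steepest descent, exact line search, random relaxation, almost sure divergence.

## 1 Introduction

A simple way to break the zigzag of steepest descent is to multiply the Cauchy steplength by a factor $\theta_k$. Raydan and Svaiter [11, Theorem 2.1] proved that this relaxed method converges on strictly convex quadratics when the factors lie in $[0,2]$ and accumulate at an interior point. They also found that factors drawn uniformly from $[0,2]$ perform far better than $\theta_k=1$. Their proof uses the symmetry of a parabola, which makes $[0,2]$ the interval of descent. Their work on nonmonotone steps, however, suggests that descent should not be needed.

Later studies describe the dynamics of the relaxed method on quadratics with factors in $(0,2]$. See Pronzato, Wynn and Zhigljavsky [9], De Asmundis et al. [4], and Chehab et al. [3]. Kalousek [6] and Altschuler and Parrilo [1] analyze random steplengths that need not give descent, but those steplengths are independent of the iterates. Outside the quadratic case, cycles are known for the heavy ball method [7] and the Barzilai-Borwein method [2]. A single cycle says little about a random method, which would leave it at once.

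In this work we study how far the convergence theorem of [11] extends, to longer intervals $[0,\Theta]$ and to other functions. The table lists the thresholds. Its last column refers to the worst case over strongly convex functions with Lipschitz gradient and condition number at most $\kappa$, for large $\kappa$.

| Convergence | $\Theta$ for quadratics | $\Theta-1$ for general functions |
|---|---|---|
| for deterministic factors | $2$ (from [11]) | order $\kappa^{-1/2}$ |
| in mean square | $3$ | order $\kappa^{-1/3}$ |
| almost sure | $4.5911\ldots$ | between $\kappa^{-1/3}$ and $C(\log\kappa)^{-1/4}$ |

For quadratics, the random thresholds are the same for every matrix and every nonoptimal starting point. In particular, the method can converge although most of its steps increase the objective. For general functions no fixed amount of over-relaxation is safe. Our main example is

$$u^2-uv+v^2+\tfrac12M^4\max(u,0)^2+\tfrac12M^3\max(v,0)^2 .$$

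For any $\Theta>1$, including the value $\Theta=2$ of [11], and all large $M$, the iterates tend to infinity almost surely from every nonzero starting point. We do not determine the exact order of the last entry of the table.

Section 2 treats deterministic factors. Section 3 gives the thresholds for quadratics, for moments of every order. Section 4 gives matching bounds for moments on general functions. Section 5 proves almost sure divergence, and Section 6 discusses smoother functions.

## 2 Relaxed Cauchy method on strongly convex functions

Let $\mathcal F_\kappa$ be the class of $\mu$-strongly convex functions on a Euclidean space that have an $L$-Lipschitz gradient, with $L/\mu\le\kappa$. For $f\in\mathcal F_\kappa$, let $x^*$ be the minimizer and put $F=f-f(x^*)$. The relaxed Cauchy method is

$$x_{k+1}=x_k-\theta_k\lambda_kg_k,\qquad g_k=\nabla f(x_k),\qquad \lambda_k=\arg\min_{t}f(x_k-tg_k). \tag{1}$$

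If $g_k=0$ the sequence stays at $x_k$. For a single step we write $x,g,\lambda,\theta$, and we call $y=x-\lambda g$ the *Cauchy point*. The next iterate is $x'=(1-\theta)x+\theta y$.

The following elementary estimate replaces the symmetry of the parabola. Put

$$h(\theta)=1-\theta\quad(0\le\theta\le1),\qquad h(\theta)=\kappa(\theta-1)^2\quad(\theta\ge1).$$

**Lemma 2.1** *For $f\in\mathcal F_\kappa$ and $x\ne x^*$ there is $r\in[1/\kappa,1]$ such that, for all $\theta\ge0$,*

$$F(x')\le\big(1-r+r\,h(\theta)\big)F(x).$$

**Proof.** Let $\Delta=f(x)-f(y)$ and $r=\Delta/F(x)$. Then $F(x)\ge\Delta\ge\|g\|^2/(2L)\ge F(x)/\kappa$. For $\theta\le1$ the claim follows from convexity. Since $\nabla f(y)^t(y-x)=0$, we have $\Delta\ge\frac\mu2\|y-x\|^2$ and

$$f(x')\le f(y)+\tfrac L2(\theta-1)^2\|y-x\|^2\le f(y)+\kappa(\theta-1)^2\Delta .$$

This is the claim for $\theta\ge1$. □

The lemma gives an interval of descent that shrinks to $[0,1]$ as $\kappa$ grows. To show that convergence itself is lost, we construct a cycle by interpolation, an approach developed in [5]. We use the following result of Taylor, Hendrickx and Glineur [12]. Finitely many points $z_i$, values $w_i$ and gradients $p_i$ are those of a convex function with $L'$-Lipschitz gradient if and only if

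$$w_i-w_j-p_j^t(z_i-z_j)\ge\|p_i-p_j\|^2/(2L')\quad\text{for all }i,j. \tag{2}$$

**Theorem 2.1** *(i) If the $\theta_k$ lie in $[0,1+\kappa^{-1/2}]$ and accumulate at an interior point, then $x_k\to x^*$ for every $f\in\mathcal F_\kappa$ and every $x_0$.*

*(ii) If $1+25\kappa^{-1/2}\le\theta\le2$, there is $f\in\mathcal F_\kappa$ on $\mathbb R^2$ for which (1) with $\theta_k\equiv\theta$ has a cycle of length three.*

**Proof.** On the interval in (i) we have $h\le1$, with strict inequality in the interior. Lemma 2.1 gives $F(x_{k+1})\le(1-(1-h(\theta_k))/\kappa)F(x_k)$, and (i) follows.

For (ii), let $x_0,x_1,x_2$ be the vertices of an equilateral triangle with unit sides, with indices taken modulo 3. Let $d_k=x_{k+1}-x_k$, and let $\nu_k$ be the outer unit normal of that side. Put $\eta=1-1/\theta\in(0,1/2]$ and $y_k=x_{k+1}-\eta d_k$. We prescribe

$$f(x_k)=\eta/4,\quad\nabla f(x_k)=-d_k,\qquad f(y_k)=0,\quad\nabla f(y_k)=\nu_k .$$

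Any two distinct points $z,\bar z$ among these six satisfy

$$f(z)-f(\bar z)-\nabla f(\bar z)^t(z-\bar z)\ge\eta/4. \tag{3}$$

Indeed, if $\bar z=x_k$, then $z-x_k$ has length at least $\eta$ and makes an angle of at most $60^\circ$ with $d_k$. Hence $d_k^t(z-x_k)\ge\eta/2$. If $\bar z=y_k$, then $-\nu_k^t(z-y_k)$ is the distance from $z$ to the line through side $k$. This distance is nonnegative when $z$ is a vertex, and is at least $\sqrt3\eta/2$ when $z$ is another $y_i$.

Let $\mu=\eta/4$, and subtract the values and gradients of $\frac\mu2\|x\|^2$ from the data. The left side of (3) remains at least $\eta/8$, and the new gradients differ by at most $3$. Thus (2) holds with $L'=36/\eta$. Adding back $\frac\mu2\|x\|^2$ gives an interpolating function with condition number at most

$$1+144/\eta^2\le625/(\theta-1)^2\le\kappa .$$

The Cauchy point of $x_k$ is $y_k$, and the next iterate is $x_{k+1}$. □

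## 3 Random Cauchy method on quadratics

From now on the $\theta_k$ are independent and uniform on $[0,\Theta]$, where $\Theta>0$, and $x_0$ is fixed. In this section $f(x)=\frac12x^tQx-b^tx$, with $Q$ symmetric positive definite and of condition number at most $\kappa$.

For $p>0$ and $s>0$ define

$$m_p(s)=\frac1s\int_0^s|1-u|^p\,du,\qquad \Lambda(s)=\frac1s\int_0^s\log|1-u|\,du .$$

The function $s(m_p(s)-1)$ starts at zero, decreases on $(0,2)$, and then increases to infinity. It therefore has one positive zero $\Theta_p>2$, and $m_p(s)<1$ exactly when $s<\Theta_p$. In the same way, $\Lambda(s)<0$ exactly when $s$ is below a number $\Theta_0>2$. These numbers satisfy

$$1+(\Theta_p-1)^{p+1}=(p+1)\Theta_p,\qquad(\Theta_0-1)\log(\Theta_0-1)=\Theta_0 .$$

In particular $\Theta_2=3$, $\Theta_1=2+\sqrt2$ and $\Theta_0=4.5911\ldots$. Both $m_p$ and $\Lambda$ increase on $[2,\infty)$, since there each integrand exceeds its average.

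Averages such as $\Lambda$ govern steplengths that are independent of the iterates [1, 6]. Here the steplength depends on the whole gradient, and a single step can amplify a component by a factor of order $\kappa$. We compensate for this with the decrease of components that belong to smaller eigenvalues. Giving priority to those components goes back to Raydan [10], and weighting by a negative power of $Q$ appears in [11, Theorem 4.1].

Let $\sigma_1<\dots<\sigma_n$ be the distinct eigenvalues of $Q$. Let $\gamma_i(x)$ be the norm of the projection of $\nabla f(x)$ on the $i$th eigenspace. With $r_i=\lambda\sigma_i\in[1/\kappa,\kappa]$, one step gives

$$\gamma_i(x')=|1-\theta r_i|\,\gamma_i(x),\qquad\sum_ir_i\gamma_i(x)^2=\|g\|^2. \tag{4}$$

**Lemma 3.1** *Let $p>0$ and $\Theta<\Theta_p$. There are $c,C>0$, depending only on $p$ and $\Theta$, such that*

$$V(x)=\sum_i\sigma_i^{-s}\gamma_i(x)^p,\qquad s=C\log(n+1),$$

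*satisfies $E\,V(x')\le(1-c/\kappa)V(x)$ for every $x$.*

**Proof.** By homogeneity we may assume $\|g\|=1$. Choose $\delta>0$ with $(1+2\delta)\Theta<\Theta_p$. The function $(1-m_p(\Theta r))/r$ is positive on $(0,1+2\delta]$ and tends to $p\Theta/2$ at zero. Hence there is $c\in(0,1]$ with

$$m_p(\Theta r)\le1-2cr\qquad(0<r\le1+2\delta).$$

For $r>1$ we have $m_p(\Theta r)\le(1+\Theta)^pr^p$. Using (4) and $r_i\ge1/\kappa$, we obtain

$$\lambda^{-s}\Big[E\,V(x')-\Big(1-\frac c\kappa\Big)V(x)\Big]\le-c\sum_{r_i\le1+2\delta}r_i^{1-s}\gamma_i^p+(1+\Theta)^p\sum_{r_i>1+2\delta}r_i^{p-s}\gamma_i^p. \tag{5}$$

By the second identity in (4), the sum of $\gamma_i^2$ over the indices with $r_i>1+\delta$ is at most $1/(1+\delta)$. So some $j$ has $r_j\le1+\delta$ and $\gamma_j^2\ge\delta/((1+\delta)n)$. For $s\ge\max(1,p)$, the right side of (5) is therefore at most

$$-c(1+\delta)^{1-s}\Big(\frac{\delta}{(1+\delta)n}\Big)^{p/2}+n(1+\Theta)^p(1+2\delta)^{p-s}.$$

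This is negative for $s=C\log(n+1)$ when $C$ is large enough. □

**Theorem 3.1** *For every strictly convex quadratic and every $x_0\ne x^*$ the following hold.*

*(i) For $p>0$, $E\|x_k-x^*\|^p\to0$ if and only if $\Theta<\Theta_p$. In that case*

$$E\|g_k\|^p\le(2\kappa)^{C\log(k+2)}e^{-ck/\kappa}\|g_0\|^p, \tag{6}$$

*where $c,C>0$ depend only on $p$ and $\Theta$, and not on the dimension.*

*(ii) If $\Theta<\Theta_0$, then almost surely $x_k\to x^*$ R-linearly. If $\Theta\ge\Theta_0$, then $\{x_k\}$ is almost surely unbounded.*

**Proof.** Let $\Theta<\Theta_p$. We have

$$n^{-p/2}\sigma_n^{-s}\|g\|^p\le V(x)\le n\sigma_1^{-s}\|g\|^p.$$

After enlarging $C$, Lemma 3.1 thus gives (6) with $\log(n+1)$ in place of $\log(k+2)$.

Now fix $k$, and compress $Q$ to the space spanned by $g_0,Qg_0,\dots,Q^kg_0$. This space is not random, and it contains $g_j$ and $Qg_j$ for $j<k$. The compressed matrix therefore generates the same $g_0,\dots,g_k$. It has at most $k+1$ eigenvalues, all in $[\sigma_1,\sigma_n]$. This proves (6).

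As $p\downarrow0$, $(m_p(\Theta)-1)/p$ tends to $\Lambda(\Theta)$. Hence $\Theta<\Theta_0$ implies $\Theta<\Theta_p$ for some $p>0$. Then (6), Markov's inequality and the Borel-Cantelli lemma give R-linear convergence almost surely.

For the converse statements, let $i$ be the largest index with $\gamma_i(x_0)>0$. Higher components remain zero, so $r_i\ge1$ at every step. If $\Theta\ge\Theta_p$, then $m_p(\Theta r_i)\ge m_p(\Theta)\ge1$, and

$$E\,\gamma_i(x_k)^p\ge m_p(\Theta)^k\gamma_i(x_0)^p .$$

This completes (i).

If $\Theta\ge\Theta_0$, then $\Lambda(\Theta r_i)\ge0$, so $\log\gamma_i(x_k)$ is a submartingale. Its increments are bounded above. When stopped on first exceeding a given level, it is bounded above and hence converges to a finite limit. Consequently it converges almost surely on the event that its supremum is finite. But it increases by at least $\log2$ whenever $\theta_k\ge3$, which happens infinitely often. Its supremum is therefore infinite almost surely. □

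For $3<\Theta<\Theta_0$, the proof shows that $x_k\to x^*$ almost surely while $E f(x_k)\to\infty$. For $4<\Theta<\Theta_0$, more than half of the steps increase $f$ in the long run.

## 4 Random Cauchy method on strongly convex functions

On general functions, too, random factors can exceed the interval of descent.

**Theorem 4.1** *Let $p\ge2$ and $0\le\Theta-1\le\kappa^{-p/(2p+2)}$. For every $f\in\mathcal F_\kappa$ and every $x_0$,*

$$E\,F(x_k)^{p/2}\le\Big(1-\frac1{6\kappa}\Big)^kF(x_0)^{p/2}.$$

*In particular, $x_k\to x^*$ in $p$th mean and almost surely.*

**Proof.** By Lemma 2.1 and convexity of the power $p/2$,

$$F(x')^{p/2}\le\big(1-r+r\,h(\theta)^{p/2}\big)F(x)^{p/2}.$$

The result follows from $r\ge1/\kappa$ and

$$E\,h(\theta)^{p/2}=\frac1\Theta\Big(\frac2{p+2}+\frac{\kappa^{p/2}(\Theta-1)^{p+1}}{p+1}\Big)\le\frac56 .\qquad\square$$

One step can lose as much as Lemma 2.1 allows even in one variable. There, however, $x'-x^*=(1-\theta)(x-x^*)$, and the increase of $f$ is soon undone. In two variables a descent step can turn a large value of $f$ into a large distance from $x^*$. We use this to make the increase permanent.

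Write $[u]_+=\max(u,0)$, and define

$$\varphi(u,v)=\max_{a,b\ge0}\{2au+2bv-a^2-ab-b^2\}.$$

Up to scaling, $\varphi$ is the conjugate of a strongly convex function. It is therefore convex with Lipschitz gradient. It is also nonnegative and positively homogeneous of degree two. The optimality conditions give

$$\varphi(u,v)=\begin{cases}0,&u\le0,\ v\le0,\\ u^2,&u\ge0,\ v\le u/2,\\ v^2,&v\ge0,\ u\le v/2.\end{cases}$$

For $M>1$ let

$$f(u,v)=u^2+v^2+[v-u]_+^2+M^2\varphi(8u,\ v+u/M). \tag{7}$$

Then $x^*=0$, and $f$ has condition number at most $C_0M^2$ for an absolute constant $C_0$. By homogeneity, the iteration commutes with multiplication by positive numbers. Let

$$K=\{-r(1,s):r>0,\ 1\le s\le3\}.$$

**Lemma 4.1** *There are absolute constants $M_0$ and $\eta\in(0,1/3)$ with the following property. Suppose that $M\ge M_0$, $x_0\in K$, and*

$$\theta_0>1,\qquad\theta_1\in[\tfrac12,1],\qquad\theta_2\in[1-\eta,1],\qquad|\theta_3-\tfrac23|\le\eta .$$

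*Then the iterates for (7) satisfy $x_4\in K$ and $\|x_4\|\ge(\theta_0-1)M\|x_0\|/56$.*

**Proof.** If convex functions on $(0,\infty)$ converge pointwise to a function with a unique minimizer there, their minimizers converge to it. We apply this fact along arbitrary sequences $M\to\infty$ on which $s$ and $\theta_1$ converge. By compactness, the $o(1)$ terms below are then uniform in these parameters.

*First step.* On $K$ we have $\nabla f(x)=2x$, so the Cauchy point is $0$. Thus $x_0=-r(1,s)$ gives $x_1=(\theta_0-1)r(1,s)$. Rescale so that $x_1=(1,s)$.

*Second step.* Near $x_1$ the last term of (7) equals $64M^2u^2$. Hence $g_1=(128M^2+O(1),O(1))$, and the search ray can be written as

$$(1-tM,\ s+O(t/M)),\qquad t\ge0.$$

For fixed $t>0$, the value of $f/M^2$ at this point tends to $2t^2+[s-t]_+^2$, which is minimized at $t=s/3$. So $x_2=(u,v)$ satisfies

$$u=-(\theta_1s/3+o(1))M,\qquad v=s+o(1),\qquad v+u/M\ge\tfrac23-o(1).$$

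In particular $|u|\ge M/7$ for large $M$.

*Third step.* Near $x_2$ the last term of (7) equals $M^2(v+u/M)^2$. The first component of $g_2$ is $O(M)$ and the second is at least $M^2$. The unit search direction therefore tends to $(0,-1)$. Divide by $|u|$, so that $x_2=(-1,0)+o(1)$.

At a fixed distance $t>0$ along the ray, the last term of (7) vanishes for large $M$, and $f$ tends to $1+t^2+[1-t]_+^2$. This is minimized at $t=1/2$. Hence $x_3=(-1,-\theta_2/2)+o(1)$.

*Fourth step.* Let $f_0$ be the sum of the first three terms of (7), and let $w=(-1,-1/2)$. We have $\nabla f_0(w)=(-3,0)$, and the Cauchy point of $w$ for $f_0$ is $(0,-1/2)$.

For $x_3$ near $w$, the functions $f$ and $f_0$ have the same search ray. Along it, $f-f_0$ vanishes until the ray leaves the negative quadrant, and is nondecreasing by convexity. The Cauchy point for $f$ thus either equals that for $f_0$, or lies between it and the exit point from the quadrant. Both points tend to $(0,-1/2)$ as $x_3\to w$.

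Consequently $x_4\to(-1/3,-1/2)$ as $x_3\to w$ and $\theta_3\to2/3$, uniformly in $M$. This limit is interior to $K$. For small $\eta$ and large $M$, we get $x_4\in K$ and $\|x_4\|\ge1/2$ in the present scale. Undoing the two rescalings, and using $\|x_0\|\le4r$, gives the stated bound. □

**Theorem 4.2** *There is an absolute constant $C$ with the following property. If $p>0$ and*

$$C\kappa^{-p/(2p+2)}\le\Theta-1\le1,$$

*then there are $f\in\mathcal F_\kappa$ on $\mathbb R^2$ and an open cone of starting points for which $E\|x_{4j}-x^*\|^p$ grows at least geometrically in $j$.*

**Proof.** Put $\varepsilon=\Theta-1$ and use (7) with $M=\sqrt{\kappa/C_0}$. The hypothesis forces $\kappa\ge C^2$, so $M\ge M_0$ if $C$ is large.

A block of four factors satisfies the conditions of Lemma 4.1, with first factor at least $1+\varepsilon/2$, with probability at least $\eta^2\varepsilon/32$. Restrict the expectation to the event that the first $j$ blocks all do so. For $x_0\in K$ this gives

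$$E\|x_{4j}\|^p\ge\Big[\frac{\eta^2\varepsilon}{32}\Big(\frac{\varepsilon M}{112}\Big)^p\Big]^j\|x_0\|^p\ge\big[(c\varepsilon)^{p+1}M^p\big]^j\|x_0\|^p,$$

where $c=\min(\eta^2/32,1/112)$. The last bracket exceeds one when $C$ is a sufficiently large absolute constant. □

Thus the exponent in Theorem 4.1 is optimal for every $p\ge2$. It equals $1/3$ for $p=2$, and tends to the deterministic exponent $1/2$ as $p\to\infty$.

## 5 Almost sure divergence of the random Cauchy method

Theorem 4.2 uses unlikely sequences of factors. For almost sure divergence, a long step must be within reach from every point, whatever has happened before. Write $x=(u_1,u_2)$ and let

$$f(x)=u_1^2-u_1u_2+u_2^2+\tfrac12A_1[u_1]_+^2+\tfrac12A_2[u_2]_+^2,\qquad A_1=M^4,\quad A_2=M^3. \tag{8}$$

This function is $1$-strongly convex, its gradient is $(M^4+3)$-Lipschitz, and $x^*=0$. The iteration again commutes with positive scaling. We use the norm $|x|=\max(|u_1|,|u_2|)$.

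We first show that a random step rarely brings the iterate much closer to the origin. This holds for any search direction.

**Lemma 5.1** *For $x\ne0$, $d\in\mathbb R^2$ and $\eta>0$, we have $P(|x+\theta d|\le\eta|x|)\le4\eta$.*

**Proof.** We may assume $\eta\le1/4$. Considering a coordinate of $x$ with largest modulus, we see that the event implies $|1-\theta b|\le\eta$ for a fixed real $b$. If this inequality has a solution in $[0,\Theta]$, then $b\ge1/(2\Theta)$. Its solutions then form an interval of length $2\eta/b\le4\eta\Theta$. □

Call a step a *jump* if $|x'|\ge(M/64)|x|$. For $\Theta>1$ put

$$\varepsilon=\Theta-1,\qquad\delta=\frac{\varepsilon}{36\Theta},\qquad\beta=\frac{\varepsilon}{2\Theta}\cdot\frac{\min(1/2,\varepsilon)}{\Theta}\cdot\frac{\delta}{6\Theta}\cdot\frac{\varepsilon}{2\Theta}\cdot\frac12 .$$

The essential point of the next lemma is that $\beta$ does not depend on $M$.

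**Lemma 5.2** *Let $M\ge\delta^{-2}$. From every $x\ne0$, the method applied to (8) makes a jump within five steps with probability at least $\beta$.*

**Proof.** Note that $M\ge36^2$. Write $y=(v_1,v_2)$ and $x'=(u_1',u_2')$. For $\{i,j\}=\{1,2\}$, the components of the gradient are

$$d_i=2u_i-u_j+A_i[u_i]_+ .$$

We first show that

$$u_i=1,\ |u_j|\le2\quad\Longrightarrow\quad v_i\le\sqrt{20/M},\quad v_j\le5. \tag{9}$$

Here $A_i\le d_i\le A_i+4$. The point $z=x-g/d_i$ lies on the search ray and has $z_i=0$.

If $i=1$, then $|z_2|\le3$, so $f(z)\le10M^3$. If $i=2$, then $|z_1|\le3M$. Also $A_1/d_2\ge1$, which gives $z_1\le5/A_2$, and so $f(z)\le10M^2$. In both cases $f(y)\le f(z)\le10A_i/M$. Bounding each of the last two terms of (8) by this quantity proves (9).

Consider the following cones, with the origin removed:

$$K_1=\{\min(u_1,u_2)\le-\delta|x|\},\qquad K_2=\{u_1,u_2\le0\},$$

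$$K_3=\{-r(1+s,1-s):r>0,\ |s|\le\delta\},\qquad K_4=\{u_1,u_2\ge|x|/2\}.$$

We pass through them in order. By Lemma 5.1, landing at the origin has probability zero. The interval $J=[1+\varepsilon/2,\Theta]$ has probability $\varepsilon/(2\Theta)$.

*1. From outside $K_1$ to $K_1$.* After scaling, $u_i=1$ and $|u_j|\le1$. For $\theta\in J$, (9) gives

$$u_i'\le-\varepsilon/2+\Theta\sqrt{20/M}\le-\varepsilon/4,\qquad u_j'\le6\Theta .$$

Either a negative coordinate of $x'$ has modulus $|x'|$, or $|x'|\le6\Theta$. In both cases $x'\in K_1$.

*2. From $K_1\setminus K_2$ to $K_2$.* Let $|x|=1$, with $u_i\le-\delta$ and $u_j>0$. Then $-3\le d_i<0$ and $d_j\ge A_ju_j$. The point $x-tg$ lies in $K_2$ for $t_1\le t\le t_2$, where

$$t_1=u_j/d_j\le M^{-3},\qquad t_2=u_i/d_i\ge\delta/3\ge4t_1 .$$

At $t_1$ both components of the gradient have the same signs as those of $g$. At $t_2$ both have the opposite signs. Hence $t_1<\lambda<t_2$.

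Since $t_2\ge4t_1$, either $t_1\le\lambda/2$ or $t_2\ge2\lambda$. So $x'\in K_2$ either for all $\theta\in[1/2,1]$ or for all $\theta\in[1,2]$. The probability is at least $\min(1/2,\varepsilon)/\Theta$.

*3. From $K_2$ to $K_3$.* Write $x=-r(1+s,1-s)$ with $|s|\le1$. For $t\ne1$,

$$x-tg=-r(1-t)(1+s',1-s'),\qquad s'=s\,\frac{1-3t}{1-t}. \tag{10}$$

The ray leaves the negative quadrant at $t_e=(1+|s|)/(1+3|s|)$. Along it, $u_1^2-u_1u_2+u_2^2$ is minimized at $t_q=(1+9s^2)/(1+27s^2)$. The other terms of (8) vanish up to $t_e$ and are nondecreasing afterwards. Therefore

$$\tfrac13\le\min(t_e,t_q)\le\lambda\le t_q\le1. \tag{11}$$

If $\theta\lambda\in[1/3-\delta/6,1/3]$, then (10) gives $x'\in K_3$. By (11), these $\theta$ form a subinterval of $[0,1]$ of length at least $\delta/6$. The probability is at least $\delta/(6\Theta)$.

*4. From $K_3$ to $K_4$.* For $|s|\le\delta$, (11) gives $1-2\delta\le\lambda\le1$. If $\theta\in J$, then $t=\theta\lambda$ lies in $[1+\varepsilon/4,\Theta]$. In (10) we then have $t>1$ and $|s'|\le12\delta\Theta/\varepsilon=1/3$. Thus $x'\in K_4$.

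*5. The jump from $K_4$.* Scale so that $u_2=1$ and $1/2\le u_1\le2$. By (9), $1-\lambda d_2=v_2\le1/2$, so $\lambda\ge1/(4M^3)$. Also $d_1\ge M^4/2$. For $\theta\ge1/2$ it follows that

$$u_1'\le2-M/16\le-M/32 .$$

Since $|x|\le2$, this step is a jump. Its probability is at least $1/2$.

Every nonzero point enters this list at some stage. The five lower bounds hold conditionally on the past, and their product is $\beta$. □

**Theorem 5.1** *Let $\Theta>1$ and $M\ge\delta^{-2}$. For the function (8) and every $x_0\ne0$, almost surely*

$$\liminf_{k\to\infty}\frac1k\log\|x_k\|\ \ge\ \frac\beta5\log\frac M{64}-3 .$$

*In particular, for all sufficiently large $M$, the iterates tend to infinity at least geometrically, almost surely. For $\Theta\le2$ it suffices that $\log M\ge C(\Theta-1)^{-4}$, with $C$ an absolute constant.*

**Proof.** By Lemma 5.1, almost surely no iterate is zero. Conditionally on the past, $\ell_k=[\log(|x_k|/|x_{k+1}|)]_+$ exceeds $t$ with probability at most $4e^{-t}$. Its conditional mean is thus at most $3$, and its conditional second moment is at most $8$. The strong law for martingale differences gives

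$$\limsup_{k\to\infty}\frac1k\sum_{j<k}\ell_j\le3 .$$

Let $N_k$ be the number of jumps in the first $k$ steps. Apply Lemma 5.2 and the same strong law to consecutive blocks of five steps. This gives $\liminf N_k/k\ge\beta/5$. The bound now follows from

$$\log|x_k|\ge\log|x_0|+N_k\log\frac M{64}-\sum_{j<k}\ell_j. \tag{12}$$

For $\Theta\le2$ we have $\delta\ge\varepsilon/72$, and $\beta$ is at least an absolute constant times $\varepsilon^4$. This gives the last assertion. □

Combining this theorem with Theorem 2.1(i) gives the threshold for the whole class.

**Corollary 5.1** *The random Cauchy method converges almost surely, from every starting point and on every strongly convex function with Lipschitz gradient, if and only if $\Theta\le1$.*

## 6 Smoother functions and final remarks

The function (8) has no Hessian at its minimizer. Additional smoothness restores the quadratic range of $\Theta$ locally, but does not restore global convergence.

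**Theorem 6.1** *(i) If $f\in\mathcal F_\kappa$ is twice differentiable at $x^*$ and $\Theta<\Theta_0$, then $P(x_k\to x^*)\to1$ as $x_0\to x^*$.*

*(ii) For every $\Theta>1$ there is a $C^\infty$ strongly convex function on $\mathbb R^2$, with Lipschitz gradient, for which $P(\|x_k\|\to\infty)\to1$ as $\|x_0\|\to\infty$.*

**Proof.** The Cauchy steplength is the unique zero in $[1/L,1/\mu]$ of a strictly monotone function. Suppose that functions with common constants $\mu,L$ have gradients converging locally uniformly. Their Cauchy points then converge uniformly on compact sets that exclude the minimizer of the limit.

(i) Take $x^*=0$ and $Q=\nabla^2f(0)$. Choose $p$ with $\Theta<\Theta_p$, and let $V$ be the function of Lemma 3.1 for $\frac12x^tQx$. It is continuous, homogeneous, and positive away from zero.

As $r\to0$, the gradients of $r^{-2}f(rx)$ converge locally uniformly to $Qx$. Hence the method for $f$ satisfies $E\,V(x')\le(1-c/(2\kappa))V(x)$ on some set $\{V\le a\}$ with $a>0$. By the supermartingale inequality, the iterates leave this set with probability at most $V(x_0)/a$. On the event that they stay, $V(x_k)\to0$ almost surely.

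(ii) Fix $M\ge\delta^{-2}$ such that $\alpha=\frac\beta2\log(M/128)-15>0$. Let $\tilde f$ be the convolution of (8) with a smooth, compactly supported probability density. It has the same $\mu$ and $L$. As $r\to\infty$, the gradients of $r^{-2}\tilde f(rx)$ converge uniformly to $\nabla f$.

Start the method for (8) at a point with $|x|=1$. By Lemmas 5.1 and 5.2, with probability at least $\beta/2$ the first five steps contain a jump and all satisfy $|x'|\ge(\beta/40)|x|$. On this event the iterates stay in a fixed compact set that excludes zero. So there is $R$ such that, for $\tilde f$ and $|x|\ge R$, one of the next five steps multiplies the norm by at least $M/128$ with probability at least $\beta/2$.

Lemma 5.1 also applies to $\tilde f$. Arguing as for (12), up to the first $j$ with $|x_{5j}|<R$ we have

$$\log|x_{5j}|\ge\log|x_0|+\alpha j+S_j .$$

Here $S_j$ is a martingale with $S_0=0$, whose increments have conditional variances bounded independently of $x_0$. Apply Kolmogorov's maximal inequality on dyadic ranges of $j$. It shows that the probability that $S_j\le-b-\alpha j/2$ for some $j$ tends to zero as $b\to\infty$, uniformly in $x_0$.

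With $b=\log(|x_0|/R)$, we conclude that $|x_{5j}|\to\infty$ with probability tending to one. Since $|x_{k+1}|\le C(1+|x_k|)$, the intermediate iterates also tend to infinity. □

The examples show that the extension of the method of [11] to general functions must be chosen with care. One safe extension draws the steplength uniformly from $[0,T]$, where $T>0$ solves $f(x-Tg)=f(x)$. On quadratics $T=2\lambda$, so this is the original method. In general, the decrease is a nonnegative concave function on $[0,T]$ with maximum $f(x)-f(y)$, so its mean is at least half of that maximum. The usual estimate for the Cauchy step (see [8] or Lemma 2.1) then gives $E\,F(x_k)\le(1-1/(2\kappa))^kF(x_0)$.

The values of $M$ required by Theorem 5.1 are very large, and we have not tried to reduce them. On $\mathcal F_\kappa$, Theorems 4.1 and 5.1 place the first loss of almost sure convergence between $1+\kappa^{-1/3}$ and $1+C(\log\kappa)^{-1/4}$ for large $\kappa$. Its exact order remains open.
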